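# Identifiability for All Values in Two-Layer Sparse Matrix Factorization with Overlapping Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factorization $Z=XY^\top$ with prescribed supports is known to be unique, whatever its nonzero values, when the supports of its rank-one terms are closable. Closability requires entries of $Z$ that are covered by a single term. This paper asks what can still be guaranteed for all values when every entry is covered many times. We consider random supports of size $n\times r$ with $d$ entries per row on average, over an arbitrary field. In a range of parameters that reaches the parameter count up to logarithmic factors, the following holds with high probability. For every choice of nonzero values, even one that depends on the supports, any other factorization within these supports agrees with the given one, after rescaling, outside $O(d\log^6 n)$ rows of the factors. Over infinite fields, this is optimal up to the logarithmic factor as soon as the overlap is logarithmic. We deduce that the known necessary condition for identifiability becomes sufficient when it holds with a small margin. The main tool is a martingale version of the bound on the number of zero patterns of polynomials.

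## 1 Introduction

The problem of *two-layer sparse matrix factorization with fixed supports* is to recover two matrices $X,Y$ with known zero patterns from
$$Z=XY^\top=\sum_{i=1}^r x_iy_i^\top .$$
Each term of this sum is supported on a rectangle of entries. The factorization is *identifiable* if $Z$ determines the factors up to a rescaling of their columns.

Zheng, Riccietti and Gribonval [15] gave a sufficient condition for identifiability, called closability. One reads the entries covered by a single rectangle, extends them by rank-one completion, subtracts what is known, and repeats. If this process fills all the rectangles, the factorization is identifiable *for every choice of nonzero values*. A guarantee for generic values would not cover signs, quantized values, elements of a finite field, or values fitted after the supports were chosen.

The process cannot start when every entry is covered at least twice. For random supports, this happens long before the number of unknowns reaches the number of equations, and some values then do make the factorization ambiguous. This leads to the question studied here: **how much of the factorization can a bad choice of values make ambiguous?** We show that, for random supports, an ambiguity can only affect a few rows of the factors, and we determine their number up to a polylogarithmic factor.

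### 1.1 Related work

**Fixed supports.** The closest work is [15]. Its sufficient condition [15, Section 4.4] builds on rank-one matrix completion [6]. Its necessary condition [15, Section 4.3] expresses that each factor is determined when the other one is known. The gap between the two is left open there. Pairwise disjoint rectangles are used in [16] to identify butterfly factorizations, and the complexity of the approximation problem is studied in [7]. To our knowledge, no earlier result limits the ambiguity, for all values, when the rectangles overlap heavily.

**Random or generic data.** Uniqueness and recovery results are available for random sparse factors in dictionary learning [13], compressed factorization [12] and tri-factorization [9]. They allow unknown supports, which we do not, but they assume a random model for the coefficients. Kech and Krahmer [5] obtain injectivity for all signals when the bilinear measurement map is generic. Here the map is the matrix product, and only the supports are random.

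**Rank bounds from supports.** For a single matrix, lower bounds on the rank that hold for all values are known for design patterns [2] and for random patterns [3, 1]. The proofs in [3, 1] describe a matrix by a sparse row basis and a sparse column basis, and [1] combines this with the zero-pattern bound of Rónyai, Babai and Ganapathy [11]. Our Lemma 3.5 is a variant of that argument.

**Adaptive zero patterns.** Our Lemma 3.2 runs the linear-independence argument of [11] along a decision tree. It is related to the mistake bounds of Littlestone [8], studied for zero sets in [4], and to uniform martingale laws of large numbers [10]. The use of a doubled support in Lemma 3.6 is a form of symmetrization [14].

### 1.2 Contributions

Let the supports of $X$ and $Y$ be random $n\times r$ patterns, with $k$ entries per column and $d$ entries per row on average. An entry of $Z$ is then covered by $\mu=kd/n$ rectangles on average. Closability fails once $\mu$ exceeds a constant times $\log n$. Our results allow $\mu$ up to order $k/\log^6 n$, while the parameter count allows about $k/2$. For instance, when $k=\sqrt n$, closability stops at $r=O(n\log n)$ terms, and our results reach order $n^{3/2}/\log^6 n$.

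**Summary.** Under Assumption 2.2, the following statements hold with high probability.

1. For all nonzero values, every ambiguity is confined to $O(d\log^6 n)$ rows of the factors (Theorem 4.1).
2. Over an infinite field, if $\mu$ exceeds a constant times $\log n$, some values have an ambiguity on $\lfloor d/50\rfloor$ rows (Proposition 2.3).
3. For all nonzero values, the necessary condition of [15] is sufficient if it holds with a margin of order $(d/n)\log^6 n$ (Theorem 5.2).
4. Randomly pruning two fixed matrices without zero entries gives an identifiable pair, over any field (Corollary 5.3).

Section 2 formulates the problem. Section 3 establishes properties of random supports that hold for all values. Section 4 proves the main theorem, and Section 5 derives exact identifiability. Section 6 discusses perspectives. The more technical proofs are in the appendices.

## 2 Problem formulation

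### 2.1 Notations

We fix an arbitrary field $\mathbb F$ and write $[n]=\{1,\dots,n\}$. The *weight* $\|\cdot\|_0$ of a vector or matrix is its number of nonzero entries. The submatrix of $M$ with rows in $T$ and columns in $J$ is $M_{T,J}$, and a colon stands for all indices. The columns of $X,Y,X',Y'$ are $x_i,y_i,x_i',y_i'$.

If $N$ is a sum of independent Bernoulli variables with $\mathbb EN=m$, we use the Chernoff bounds
$$\Pr(N\le m/2)\le e^{-m/8},\quad \Pr(N\ge 2m+t)\le 2^{-t},\quad \Pr(|N-m|>m/10)\le 2e^{-m/300}.\tag{2.1}$$

### 2.2 Ambiguity of a factorization

Let $S=(S^L,S^R)$ be a pair of binary $n\times r$ matrices. The supports of their $i$-th columns are denoted $R_i$ and $C_i$, so that the $i$-th rectangle is $R_i\times C_i$. The support of row $a$ of $S^L$ is $A_a$, and that of row $b$ of $S^R$ is $B_b$.

Let $\Sigma_S$ be the set of pairs $(X,Y)$ over $\mathbb F$ whose supports are contained in $S^L$ and $S^R$. Let $\Sigma_S^=$ be the subset where the supports are exactly $S^L$ and $S^R$.

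**Definition 2.1 (Ambiguity).** The *distance* from $(X,Y)$ to $(X',Y')$ is the minimum, over invertible diagonal matrices $D$, of the total number of nonzero rows of $X'D-X$ and $Y'D^{-1}-Y$. The *ambiguity* $\operatorname{amb}(X,Y)$ is the largest distance from $(X,Y)$ to a pair $(X',Y')\in\Sigma_S$ with $X'Y'^\top=XY^\top$.

Thus $0\le\operatorname{amb}(X,Y)\le 2n$, and ambiguity zero means uniqueness up to scaling, called S-uniqueness in [15].

We recall the definition of closability. Initially, an entry of a rectangle is *known* in that rectangle if it lies in no other one. An entry becomes known in a rectangle if it is the fourth corner of three entries known there, or if it is known in all the other rectangles containing it. The supports are *closable* if every entry of every rectangle becomes known. In that case the ambiguity is zero on all of $\Sigma_S^=$ [15, Section 4.4].

### 2.3 Random supports

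Put $\Lambda=\kappa\log n$, where $n\geq 2$ and $\kappa$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ are absolute and, from now on, do not depend on $\kappa$. "With high probability" (w.h.p.) means with probability $1-O(1/n)$. The following assumption is in force throughout.

**Assumption 2.2.** The entries of $S^L$ and $S^R$ are independent Bernoulli variables of mean $p$. With $k=pn$ and $d=pr$,
$$k\ge\Lambda^4,\qquad p\le\Lambda^{-3},\qquad \varepsilon:=\frac{\Lambda^6d}{n}\le\frac1{250}.$$

There are about $2nd$ unknowns and $n^2$ equations, so $\varepsilon$ is their ratio up to a polylogarithmic factor. The assumption implies $n\ge\Lambda^7$, $r\le n^2$ and $2d+\Lambda\le 3n/\Lambda^6$. We also put $j_0=\lfloor 1/(100p)\rfloor$, so that $1/101\le pj_0\le 1/100$.

We first record what cannot be expected.

**Proposition 2.3.** *Suppose that $\mu:=pd\ge\Lambda$. Then w.h.p.:*

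1. *Every entry lies in at least two rectangles, so the supports are not closable.*
2. *If $\mathbb F$ is infinite, some $(X,Y)\in\Sigma_S^=$ satisfies $\operatorname{amb}(X,Y)\ge\lfloor d/50\rfloor$.*

The proof is in Appendix A.

## 3 Properties of random supports for all values

A union bound over the values is impossible when $\mathbb F$ is infinite. We show instead that a few field elements are of little help in predicting a random support. A large ambiguity will then be excluded because it would allow such a prediction.

### 3.1 Betting with an algebraic hint

Let $(\xi_e)$ be a finite family of independent Bernoulli variables of mean $q$.

**Definition 3.1 (Strategy).** A *strategy* with $P$ parameters and degree budget $\delta$ is a finite binary decision tree, run on $\xi$ and on a vector $\theta\in\mathbb F^P$. Its internal nodes are of three kinds:

- a *test* branches on whether $f(\theta)=0$, for a polynomial $f$ attached to the node;
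- a *look* branches on a variable $\xi_e$;
- a *bet* also branches on a variable $\xi_e$, and is *won* if $\xi_e=1$.

On each path from the root, no variable $\xi_e$ is read twice, and the degrees of the tests sum to at most $\delta$. We write $\beta$ for the number of bets in a run and $\omega$ for the number of bets won.

In the next lemma, $\theta$ may be chosen with full knowledge of $\xi$.

**Lemma 3.2.** *Every strategy satisfies*
$$\mathbb E\Big[\max_{\theta\in\mathbb F^P}2^{\omega}(1+q)^{-\beta}\Big]\le\binom{\delta+P}{P}.$$

*Proof.* For a node $\nu$, let $\Theta_\nu$ be the set of parameters consistent with the tests leading to $\nu$, and let $\delta_\nu$ be the remaining degree budget. Let $h(\nu)$ be the dimension of the space of functions on $\Theta_\nu$ given by polynomials of degree at most $\delta_\nu$. Let $M(\nu)$ be the expectation in the statement for the subtree rooted at $\nu$, with the maximum restricted to $\Theta_\nu$. An empty maximum is zero.

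We prove $M(\nu)\le h(\nu)$ by induction from the leaves. At a leaf, either $\Theta_\nu$ is empty or $M(\nu)=1\le h(\nu)$.

At a look or a bet, both children have the same $\Theta_\nu$ and $\delta_\nu$ as $\nu$, and their subtrees do not involve the variable just read. So $M(\nu)$ is a convex combination of the values at the children. The coefficients are $q$ and $1-q$ for a look, and $2q/(1+q)$ and $(1-q)/(1+q)$ for a bet.

At a test, let $\nu_0$ and $\nu_1$ be the children for $f=0$ and $f\ne0$. Then $M(\nu)\le M(\nu_0)+M(\nu_1)$. Choose polynomials $(g_j)$ and $(g'_j)$ of degree at most $\delta_\nu-\deg f$ that give bases of the spaces at $\nu_0$ and $\nu_1$. The polynomials $g_j$ and $fg'_j$ are jointly independent on $\Theta_\nu$, as one sees by restricting a relation first to $\Theta_{\nu_0}$ and then to $\Theta_{\nu_1}$. Hence $h(\nu_0)+h(\nu_1)\le h(\nu)$.

At the root, $h$ is at most the number of monomials of degree at most $\delta$. ∎

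A *hint of length $P$* is a pair $(\sigma,\theta)\in[n^2]^P\times\mathbb F^P$.

**Corollary 3.3.** *For each $P\ge1$ and $\sigma\in[n^2]^P$, fix a strategy with $P$ parameters and degree budget $n^{c}$, where $c$ is an absolute constant. Then w.h.p., simultaneously for all hints,*
$$\omega\le\beta\log_2(1+q)+O(P\log n).\tag{3.1}$$

*Proof.* For a fixed $\sigma$, the maximum in Lemma 3.2 exceeds $(n^c+1)^Pn^{3P}$ with probability at most $n^{-3P}$, by Markov's inequality. The sum over $\sigma$ and $P$ is at most $2/n$. Take logarithms. ∎

We use $\log_2(1+q)\le1.5q$ and $\log_2(3/2)\le0.6$.

In the applications, $\sigma$ lists indices and positions of nonzero entries, and $\theta$ lists the corresponding values. A word $\sigma$ that does not have the required format receives the empty strategy. A strategy can compute the rank of a matrix of polynomial size whose entries are given by the hint: it enlarges a nonzero minor by one row and one column for as long as possible. Each strategy below makes polynomially many such computations and other tests of polynomial degree, so the degree budget is respected.

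### 3.2 Consequences for the supports

By symmetry, each lemma below also holds with the roles of $S^L$ and $S^R$ exchanged. The first one is a standard expansion property.

**Lemma 3.4.** *W.h.p., $0.9k\le|R_i|\le1.1k$ for all $i$ and $|A_a|\le2d+\Lambda$ for all $a$. Moreover, every $J\subseteq[r]$ with $|J|\le j_0$ satisfies*
$$\sum_{i\in J}|R_i|-\Big|\bigcup_{i\in J}R_i\Big|\le\frac{k|J|}{20},\tag{3.2}$$
*and at least $0.8k|J|$ rows belong to exactly one of the sets $R_i$, $i\in J$.*

**Lemma 3.5.** *W.h.p., the following holds for all $h$ and all matrices $G$ supported in $S^R$. If every row and column of $G$ has weight at most $h$, then $\|G\|_0=O(h\operatorname{rank}(G)\log n)$.*

Both proofs are in Appendix B.

The next lemma is the central one. It says that the rows of a random support cannot carry many linear relations between well-spread subspaces that have a short description.

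**Lemma 3.6.** *W.h.p., the following holds for all $I\subseteq[r]$, $s\ge1$ and $\eta>0$. For $i\in I$, let $E_i\subseteq\mathbb F^n$ be spanned by two vectors, possibly zero, of weight at most $s$. Suppose that every subspace $E\subseteq\mathbb F^n$ satisfies*
$$|\{i\in I: E\cap E_i\ne\{0\}\}|\le\frac{\eta\dim E}{p}.\tag{3.3}$$
*Let $g_{a,i}\in E_i$, for $i\in I$ and $a\in R_i$, satisfy $\sum_{i\in I\cap A_a}g_{a,i}=0$ for every $a$. Then $g_{a,i}\neq0$ for at most $O((\eta k+s\log n)|I|)$ pairs $(a,i)$.*

*Proof.* Generate $S^L$ in two stages. Draw $\tilde S$ with independent Bernoulli entries of mean $2p$, then keep each of its ones with probability $1/2$. By (2.1), w.h.p. every column of $\tilde S$ has weight at most $3k$. Put $\tilde A_a=\{i\in I:\tilde S_{a,i}=1\}$, so that $\sum_a|\tilde A_a|\le3k|I|$.

For $A\subseteq I$, define $\operatorname{nul}(A)=\sum_{i\in A}\dim E_i-\dim\sum_{i\in A}E_i\ge0$. For $i\in A$,
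$$\operatorname{nul}(A)-\operatorname{nul}(A\setminus\{i\})=\dim\Big(E_i\cap\sum_{j\in A\setminus\{i\}}E_j\Big)\in\{0,1,2\}.\tag{3.4}$$
We bet on each stage. In both cases the hint lists $I$ and the vectors spanning the $E_i$, and it has length $O(s|I|)$.

*First stage.* In each row $a$, read the variables $\tilde S_{a,i}$, $i\in I$, in increasing order. Bet on $\tilde S_{a,i}$ if $E_i$ has a nonzero intersection with $\sum_{j\in\tilde A_a,\,j<i}E_j$, and otherwise look at it.

Applying (3.3) to $E=\sum_{j\in\tilde A_a}E_j$ bounds the number of bets in row $a$ by $2\eta|\tilde A_a|/p$. Hence $\beta\le6\eta k|I|/p$. By (3.4) and by (3.1) with $q=2p$,
$$N:=\sum_a\operatorname{nul}(\tilde A_a)\le2\omega=O((\eta k+s\log n)|I|).$$

*Second stage.* Condition on $\tilde S$. In each row $a$, start with $A=\tilde A_a$ and go through the indices $i\in\tilde A_a$. Bet on $S^L_{a,i}$ if the quantity (3.4) is positive, and otherwise look at it. If $S^L_{a,i}=0$, remove $i$ from $A$.

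A lost bet decreases $\operatorname{nul}(A)$, and no removal increases it. So $\beta\le\omega+N$. By (3.1) with $q=1/2$,
$$\omega\le0.6(\omega+N)+O(s|I|\log n),$$
which gives $\omega=O(N+s|I|\log n)$.

Finally, $A$ always contains $I\cap A_a$. If $g_{a,i}\ne0$, the relation in row $a$ therefore makes (3.4) positive when $i$ is examined. Every such pair $(a,i)$ is a won bet. ∎

The last lemma deals with sparse perturbations of the factors. Changing $y_i$ on a set $V_i$ affects the entries in $R_i\times V_i$, and changing $x_i$ on a set $U_i$ affects those in $U_i\times C_i$. The lemma limits how much these sets can cover one another.

**Lemma 3.7.** *W.h.p., the following holds for all sets $U_i,V_i\subseteq[n]$ ($i\in[r]$) and all $M,N\in\mathbb F^{n\times2r}$ such that $H=MN^\top$ is supported in*
$$Q=\bigcup_i\big((R_i\times V_i)\cup(U_i\times C_i)\big).$$
*Let $J\subseteq[r]$. Suppose that for each $i\in J$ there is $b_i\in V_i$ such that:*

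1. *Column $b_i$ contains at most $n/100$ entries of $Q$.*
2. *At least $k/2$ entries of $R_i\times\{b_i\}$ lie in $\operatorname{supp}(H)\cup\bigcup_j(U_j\times C_j)\cup\bigcup_{j\ne i}(R_j\times V_j)$.*

*Then $k|J|=O(P\log n)$, where $P=\|M\|_0+\|N\|_0+\sum_i(|U_i|+|V_i|)$.*

The proof is in Appendix C.

## 4 Identifiability up to a few rows

We can now state the main result.

**Theorem 4.1.** *W.h.p., every $(X,Y)\in\Sigma_S^=$ satisfies $\operatorname{amb}(X,Y)\le\Lambda^6d=\varepsilon n$.*

Together with Proposition 2.3, this places the worst-case ambiguity between $\lfloor d/50\rfloor$ and $\Lambda^6d$ when $\mu\ge\Lambda$ and $\mathbb F$ is infinite.

For the proof, fix supports that satisfy Lemmas 3.4–3.7 and their symmetric versions. Fix $(X,Y)\in\Sigma_S^=$ and $(X',Y')\in\Sigma_S$ with the same product, and put
$$I_0=\{i: x_iy_i^\top\ne x_i'y_i'^\top\}.$$
We delete the rows and columns of $Z$ on which the differences between the two pairs concentrate. We then show that no difference is left.

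### 4.1 Deleting overloaded lines

A *line* is a row or a column of $Z$. The *lines of $i$* are the rows in $R_i$ and the columns in $C_i$. Let $K$ and $L$ be the sets of rows and columns not yet deleted, initially both equal to $[n]$.

Let $V_i$ be the support of a vector of minimum weight among the restrictions $(y_i'-\lambda y_i)|_L$, $\lambda\in\mathbb F$, with ties broken arbitrarily. Define $U_i$ in the same way from $(x_i'-\lambda x_i)|_K$. These sets are updated after each deletion. The *load* of a column $b$ is $\sum_{i:\,b\in V_i}1/|V_i|$, and the load of a row $a$ is $\sum_{i:\,a\in U_i}1/|U_i|$.

Put $\tau=1/(\Lambda^5p)$, and apply the following rules for as long as possible.

- **Rule 1.** Delete a line whose load exceeds $\tau$.
- **Rule 2.** If an index $i$ is not yet discarded and $|R_i\setminus K|>k/4$ or $|C_i\setminus L|>k/4$, *discard* $i$ and delete all its remaining lines.

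**Lemma 4.2.** *The procedure deletes at most $\varepsilon n/500$ lines and discards at most $|I_0|/2$ indices.*

The proof is in Appendix D.

From now on, $K,L,U_i,V_i$ are the final sets. For the rest of this section, we set to zero the coordinates of $x_i,x_i'$ outside $K$ and those of $y_i,y_i'$ outside $L$. Put
$$\Delta_i=x_iy_i^\top-x_i'y_i'^\top,\qquad I=\{i:\Delta_i\ne0\},\qquad\Pi_i=\operatorname{span}(y_i,y_i').$$
Then $\sum_{i\in I}\Delta_i=0$. No index in $I$ is discarded, so $x_i$ and $y_i$ have weight at least $0.65k$ for $i\in I$.

**Lemma 4.3.**

1. *If $i\in I$ and $g\in\Pi_i$ satisfies $0<\|g\|_0\le0.3k$, then $\operatorname{supp}(g)=V_i$.*
2. *For every column $b$ and every $w>0$, at most $w\tau$ indices $i\in I$ have a vector $g\in\Pi_i$ with $g(b)\ne0$ and $\|g\|_0\le w$.*

*Proof.* In (1), $g$ is not a multiple of $y_i$. Hence $\dim\Pi_i=2$, and $g$ is a multiple of some $y_i'-\lambda y_i$. The vector defining $V_i$ is then nonzero, and its weight is at most $\|g\|_0$. If it were independent of $g$, the two vectors would span $\Pi_i$, and $y_i$ would have weight at most $0.6k$. So they are collinear.

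For $w\le0.3k$, each index counted in (2) contributes at least $1/w$ to the load of $b$, by (1). This load is at most $\tau$. For $w>0.3k$, the count is at most $|B_b|\le3n/\Lambda^6\le0.3k\tau$. ∎

### 4.2 Most remaining differences are sparse

Call a vector *light* if its weight is at most $\Lambda^3$, and *heavy* otherwise.

**Lemma 4.4.** *The matrices $\Delta_i$, $i\in I$, have $O(k|I|/\Lambda)$ heavy rows and heavy columns in total.*

*Proof.* By symmetry, it suffices to count rows. The rows of $\Delta_i$ lie in $\Pi_i$. These spaces are too long to describe for Lemma 3.6 to be useful, so we restrict them to a sample of the coordinates.

*Sampling.* Keep each coordinate independently with probability $\alpha=\Lambda^{-2}$, and let $\pi$ set the other coordinates to zero. Since $\dim\Pi_i\le2$, the vectors of $\Pi_i$ have at most $n+2$ distinct supports. By (2.1) and a union bound, we can fix $\pi$ so that, for all $i\in I$ and $g\in\Pi_i$,
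$$\|\pi g\|_0\le2\alpha\|g\|_0+\Lambda,\qquad\text{and}\qquad\|\pi g\|_0\ge\alpha\|g\|_0/2\ \text{ if $g$ is heavy}.\tag{4.1}$$
The spaces $E_i=\pi\Pi_i$ are spanned by two vectors of weight at most $s=3k/\Lambda^2$.

*Verification of (3.3).* Let $E$ have dimension $\rho$. For each $i$ with $E\cap E_i\ne\{0\}$, choose $g_i\in\Pi_i$ with $0\ne\pi g_i\in E$.

Consider first the indices for which $g_i$ is light. The corresponding vectors $\pi g_i$ have weight at most $3\Lambda$, and they are spanned by at most $\rho$ of them. Their supports therefore lie in a set of at most $3\Lambda\rho$ coordinates. By Lemma 4.3(2), the number of these indices is at most
$$3\Lambda\rho\cdot\Lambda^3\tau=\frac{3\rho}{\Lambda p}.$$

Split the other indices into $O(\log n)$ classes $J=\{i:w<\|g_i\|_0\le2w\}$, where $w=2^j\Lambda^3$ and $j\ge0$. For one class, let $G$ have column $\pi g_i$ for $i\in J$ and zero columns elsewhere. This matrix is supported in $S^R$ and has rank at most $\rho$. Its rows have weight at most $2w\tau$, by Lemma 4.3(2). Its columns have weight at most $5\alpha w\le5w\tau$, by (4.1) and $p\le\Lambda^{-3}$. Lemma 3.5 gives
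$$\alpha w|J|/2\le\|G\|_0=O(w\tau\rho\log n),$$
so $|J|=O(\rho\log n/(\Lambda^3p))$. Summing over the classes and adding the light indices proves (3.3) with $\eta=O(1/\Lambda)$.

*Conclusion.* Apply Lemma 3.6, taking for $g_{a,i}$ the image under $\pi$ of row $a$ of $\Delta_i$. The required relations follow from $\sum_i\Delta_i=0$. Heavy rows have nonzero images by (4.1), and $\eta k+s\log n=O(k/\Lambda)$. ∎

### 4.3 Sparse differences cannot cancel

**Proposition 4.5.** *The set $I$ is empty.*

*Proof.* Suppose that it is not. Call $i\in I$ *regular* if $\Delta_i$ has at most $k/2$ heavy rows and at most $k/2$ heavy columns. By Lemma 4.4, only $O(|I|/\Lambda)$ indices of $I$ are irregular.

*Form of the regular terms.* Let $i$ be regular. Some row $x_i(a)y_i-x_i'(a)y_i'$ with $x_i(a)\ne0$ is light. Since $y_i$ is heavy, $x_i'(a)\ne0$. Rescale $(x_i',y_i')$ so that $x_i'(a)=x_i(a)$. Then $v_i=y_i-y_i'$ is light.

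Since $0.65k>k/2+\Lambda^3$, there is a light column $b$ of $\Delta_i$ with $y_i(b)\ne0$ and $v_i(b)=0$. This column is $y_i(b)(x_i-x_i')$, so $u_i=x_i-x_i'$ is light too. We have
$$\Delta_i=x_iv_i^\top+u_iy_i'^\top=u_iy_i^\top+x_i'v_i^\top .\tag{4.2}$$
Moreover $\operatorname{supp}(v_i)=V_i$, by Lemma 4.3(1) if $v_i\neq0$ and by definition if $v_i=0$. Likewise $\operatorname{supp}(u_i)=U_i$. At least one of these two sets is nonempty.

*Avoiding crowded lines.* Define $Q$ as in Lemma 3.7, using $U_i,V_i$ for regular $i$ and empty sets for all other indices. Then $|Q|\le2.2k\Lambda^3|I|$. Call a line *crowded* if it contains more than $n/100$ entries of $Q$.

There are at most $220p\Lambda^3|I|$ crowded columns, so their total load is at most $220|I|/\Lambda^2$. An index whose set $V_i$ is nonempty and consists of crowded columns contributes $1$ to this load. The same argument applies to rows. Hence all but $O(|I|/\Lambda)$ indices of $I$ are regular and have an uncrowded line in $U_i$ or $V_i$.

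By the symmetry of (4.2), we may assume that there is a set $J$ of at least $|I|/3$ regular indices, each with an uncrowded column $b_i\in V_i$.

*The contradiction.* Let $H$ be the sum of the $\Delta_i$ over the irregular indices. Then
$$H+\sum_{j\text{ regular}}\big(x_jv_j^\top+u_jy_j'^\top\big)=0,$$
so $H$ is supported in $Q$. For $i\in J$ and $a\in R_i\cap K$, the term $x_i(a)v_i(b_i)$ is nonzero. Some other term of this equation must therefore be nonzero at $(a,b_i)$. This is condition (2) of Lemma 3.7.

Write $H=MN^\top$ using the vectors $x_i,-x_i',y_i,y_i'$ of the irregular indices. Then
$$P\le4.4k\cdot O(|I|/\Lambda)+2\Lambda^3|I|=O(k|I|/\Lambda).$$
Lemma 3.7 gives $k|I|/3=O(k|I|/\kappa)$, which is false for $\kappa$ large enough. ∎

*Proof of Theorem 4.1.* By Proposition 4.5, the truncated vectors satisfy $x_iy_i^\top=x_i'y_i'^\top$ for every $i$. If $i$ is not discarded, this matrix is nonzero, so a rescaling makes $x_i'=x_i$ and $y_i'=y_i$. If $i$ is discarded, the four truncated vectors are zero. After these rescalings, the original left factors agree on the rows indexed by $K$, and the right factors agree on those indexed by $L$. Lemma 4.2 bounds the number of other rows. ∎

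## 5 Exact identifiability results

### 5.1 The necessary condition with a margin

Assume that all $R_i$ and $C_i$ are nonempty, and let $(X,Y)\in\Sigma_S^=$. In this setting, the necessary conditions of [15, Section 4.3] amount to the following:
$$\text{all the matrices }X_{:,B_b}\text{ and }Y_{:,A_a}\text{ have full column rank}.\tag{5.1}$$
Indeed, if $Xz=0$ for a nonzero $z$ supported in $B_b$, adding $z^\top$ to row $b$ of $Y$ leaves the product unchanged.

Condition (5.1) forbids a combination of columns from cancelling completely. We measure how close to complete a cancellation can be.

**Definition 5.1 (Margin).** The *margin* $\gamma(X,Y)$ is the smallest of the ratios
$$\frac{\|Xz\|_0}{\big|\bigcup_{i\in\operatorname{supp}(z)}R_i\big|}\qquad\text{and}\qquad\frac{\|Yz'\|_0}{\big|\bigcup_{i\in\operatorname{supp}(z')}C_i\big|},$$
where $z\ne0$ is supported in some $B_b$ and $z'\ne0$ is supported in some $A_a$.

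Thus (5.1) says exactly that $\gamma(X,Y)>0$. Each ratio involves the values of only one factor.

**Theorem 5.2.** *W.h.p., every $(X,Y)\in\Sigma_S^=$ satisfies*
$$\gamma(X,Y)\ge\varepsilon\ \Longrightarrow\ \operatorname{amb}(X,Y)=0\ \Longrightarrow\ \gamma(X,Y)>0 .$$

*Proof.* The second implication was just explained. For the first, let $(X',Y')\in\Sigma_S$ have the same product as $(X,Y)$. Take $I_0,K,L$ and the rescaling from Section 4. The vectors are no longer truncated.

Let $z^\top$ be row $b$ of $Y-Y'$, so that $z$ is supported in $B_b$. Since $X$ and $X'$ agree on the rows indexed by $K$, the vector $Xz$ vanishes on $K$. Thus $\|Xz\|_0\le\varepsilon n/500$.

If $\|z\|_0>j_0$, then Lemma 3.4 gives $|\bigcup_{i\in\operatorname{supp}(z)}R_i|\ge0.8kj_0>n/200$. This contradicts $\gamma(X,Y)\ge\varepsilon$. So $\|z\|_0\le j_0$.

Let $J$ be the set of indices in $\operatorname{supp}(z)$ that are not discarded, and suppose that $J\ne\emptyset$. By Lemma 3.4, for some $i\in J$, at least $0.8k$ rows of $R_i$ lie in no other $R_j$ with $j\in J$. At most $k/4$ of them are deleted, so one of them, $a$, belongs to $K$. Discarded indices have no row in $K$. Hence $(Xz)(a)=x_i(a)z(i)\ne0$, a contradiction.

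Since $b$ was arbitrary, $y_i'=y_i$ for every index that is not discarded. Symmetrically, $x_i'=x_i$ for these indices. So every index of $I_0$ is discarded, and Lemma 4.2 gives $|I_0|\le|I_0|/2$. Thus $I_0=\emptyset$, and the two pairs differ only by a rescaling. ∎

### 5.2 Pruning of arbitrary matrices

The margin is large when the values are fixed before the supports are drawn. Let $\odot$ denote the entrywise product.

**Corollary 5.3.** *Fix $X^0,Y^0\in\mathbb F^{n\times r}$ without zero entries, and put $X=X^0\odot S^L$ and $Y=Y^0\odot S^R$. Then w.h.p. $\gamma(X,Y)\ge1/250$, and therefore $\operatorname{amb}(X,Y)=0$.*

The proof is in Appendix E. The corollary applies in particular to the binary factors $(S^L,S^R)$ themselves, over $\mathbb C$ as well as over $\mathbb F_2$.

## 6 Conclusion

Closability makes a factorization unique for all nonzero values, but it tolerates only a logarithmic overlap of random supports. We showed that uniqueness for all values persists, outside a small set of rows, nearly up to the parameter count. We end with some perspectives.

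**Logarithmic factors.** The exponent $6$ is not optimized. We do not know whether the worst-case ambiguity is $O(d)$, or whether the margin required in Theorem 5.2 can be substantially lowered.

**Unknown supports.** Our competitor $(X',Y')$ respects the given supports. It remains open whether Theorem 4.1 extends, up to permutations, to competitors that are only required to be as sparse as $(X,Y)$.

**Explicit supports and algorithms.** The proof gives neither explicit supports with the same guarantee nor an efficient way to compute the factors. Closability provides both, and it would be useful to recover them for large overlaps.

## Appendix A. Proof of Proposition 2.3

Put $t=\lfloor d/50\rfloor$, and note that $d\ge\Lambda/p\ge\Lambda^4$. Let $a\in[n]$, and let $T$ be a singleton in $[n]$ or a nonempty subset of $[t]$. The size of $A_a\cap\bigcup_{b\in T}B_b$ is binomial, with mean
$$d\big(1-(1-p)^{|T|}\big)\ge\tfrac12\min(\Lambda|T|,d)\ge2(|T|+1).$$
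By (2.1), this size is at most $|T|$ with probability at most $e^{-\Lambda|T|/16}+e^{-d/16}$. The sum over $a$ and $T$ is at most
$$n\sum_{j\ge1}n^je^{-\Lambda j/16}+n(n+2^t)e^{-d/16}=O(1/n).$$
So w.h.p. all these sizes are at least $|T|+1$. Singletons give assertion (1).

For (2), Hall's theorem gives, for every $a$ and $i\in A_a$, a matching of $[t]$ into $A_a\setminus\{i\}$ along the ones of $S^R$. Each matching gives a minor that is a nonzero polynomial in the entries allowed by $S^R$. Since $\mathbb F$ is infinite, there is a matrix $W\in\mathbb F^{n\times r}$, supported exactly on the first $t$ rows of $S^R$, for which all the submatrices $W_{[t],A_a\setminus\{i\}}$ have rank $t$.

Every column of $W_{:,A_a}$ is then a combination of the others. So the kernel of this matrix is contained in no coordinate hyperplane. As $\mathbb F$ is infinite, the kernel contains a vector without zero entries. Use it as row $a$ of $X$, for each $a$. Then $X$ has support $S^L$ and $XW^\top=0$.

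Take any $Y$ with support $S^R$, and put $(X',Y')=(X,Y+W)$. The products are equal. Suppose that row $a$ of $X'D-X$ and row $b\le t$ of $Y'D^{-1}-Y$ both vanish. Then $x_i(a)y_i'(b)=x_i(a)y_i(b)$ for every $i$, which is false for $i\in A_a\cap B_b$. For every $D$, either all $n$ rows of the first matrix are nonzero, or the first $t$ rows of the second one are. The distance is at least $t$. ∎

## Appendix B. Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* The bounds on $|R_i|$ and $|A_a|$ follow from (2.1) and a union bound.

For (3.2), the hint lists $J$. The strategy reads the columns of $S^L$ indexed by $J$ one after another. In each column, it bets on the rows in which an earlier column had a one. Then $\omega$ is the left-hand side of (3.2), and $\beta\le1.1k|J|^2$. By (3.1) and $p|J|\le1/100$,
$$\omega\le0.0165\,k|J|+O(|J|\log n)\le k|J|/20 .$$
A row that lies in $m\ge2$ of the sets contributes $m\le2(m-1)$ to $\sum_{i\in J}|R_i|$. So at least $0.9k|J|-2\omega\ge0.8k|J|$ rows lie in exactly one of them. ∎

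*Proof of Lemma 3.5.* Let $\rho=\operatorname{rank}(G)\ge1$, and let $G_{T,J}$ be an invertible $\rho\times\rho$ submatrix. The hint lists $T$, $J$, and the nonzero entries of $G_{T,:}$ and $G_{:,J}$. It has length $O(h\rho)$. We have
$$\det(G_{T,J})\,G=G_{:,J}\operatorname{adj}(G_{T,J})\,G_{T,:}.$$
The strategy finds the support of $G$ by testing the entries of the right-hand side, which are polynomials of degree at most $\rho+1$ in the hint. It bets on the corresponding entries of $S^R$ and wins every bet. Thus $\omega=\beta=\|G\|_0$, and (3.1) gives $(1-1.5p)\|G\|_0=O(h\rho\log n)$. ∎

## Appendix C. Proof of Lemma 3.7

Condition on $S^R$, so that strategies may use the sets $C_j$. We may assume that $J\neq\emptyset$. Given an order $\prec$ on the indices with $V_i\ne\emptyset$, put
$$Q_i=\operatorname{supp}(H)\cup\bigcup_j(U_j\times C_j)\cup\bigcup_{j\prec i}(R_j\times V_j)\subseteq Q .$$
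Under a uniformly random order, each entry counted in condition (2) for $i$ belongs to $Q_i$ with probability at least $1/2$. We can therefore choose an order for which at least $k|J|/4$ pairs $(a,i)$, with $i\in J$ and $a\in R_i$, satisfy $(a,b_i)\in Q_i$.

The hint lists this order, the set $J$, the columns $b_i$, the nonempty sets $U_i$ and $V_i$, and the nonzero entries of $M$ and $N$. It has length $O(P)$.

The strategy first finds $\operatorname{supp}(H)$ with $n^2$ tests of degree at most two. It then reads the columns of $S^L$ in the order $\prec$. When it reaches $i\in J$, it knows $Q_i$, and it bets on $S^L_{a,i}$ for every $a$ with $(a,b_i)\in Q_i$.

Condition (1) gives $\beta\le n|J|/100$, and the choice of the order gives $\omega\ge k|J|/4$. By (3.1),
$$k|J|/4\le0.015\,k|J|+O(P\log n),$$
which proves the lemma. ∎

## Appendix D. Proof of Lemma 4.2

Each step deletes a line or discards an index, so the procedure stops.

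*Rule 1.* Let $\phi(m)=\sum_{j=1}^m1/j$, and consider
$$\Psi=\sum_i\big(\phi(|U_i|)+\phi(|V_i|)\big).$$
For $i\notin I_0$, the sets $U_i$ and $V_i$ are empty. Hence $\Psi\le2(1+\log n)|I_0|$ initially.

No deletion increases any $|U_i|$ or $|V_i|$. Deleting a column $b$ decreases $|V_i|$ by at least one whenever $b\in V_i$, and likewise for rows. Each application of Rule 1 therefore decreases $\Psi$ by more than $\tau$. For $\kappa$ large enough, the number $t_1$ of these applications satisfies
$$t_1\le2(1+\log n)\Lambda^5p|I_0|\le10^{-4}\Lambda^6p|I_0|\le10^{-4}\varepsilon n.\tag{D.1}$$

*Rule 2.* Let $j$ be the number of discarded indices, and consider the first $j'=\min(j,j_0)$ of them. Count the pairs formed by such an index $i$ and a line of $i$ that was already deleted when $i$ was discarded. There are at least $kj'/4$ such pairs.

By (3.2) and its symmetric version, at most $kj'/10$ pairs involve a line that belongs to an earlier discarded index. In every other pair, the line was deleted by Rule 1, and $i$ is the first discarded index containing it. There are at most $t_1$ pairs of this kind. Thus
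$$kj'/4\le kj'/10+t_1,$$
so $j'\le7t_1/k$. By (D.1), this is less than $j_0$. Hence $j=j'\le7t_1/k$.

The number of deleted lines is at most $t_1+2.2kj\le17t_1\le\varepsilon n/500$. Finally, (D.1) and $n\ge\Lambda^7$ give $j\le\Lambda^6|I_0|/n\le|I_0|/2$. ∎

## Appendix E. Proof of Corollary 5.3

By symmetry, it suffices to bound the ratios that involve $X$. By Lemma 3.4, we only need to consider vectors $z$ of weight at most $h=2d+\Lambda$. If $\|z\|_0\le j_0$, the same lemma shows that the ratio is at least $0.8/1.1$. It remains to prove that $\|Xz\|_0\ge n/250$ whenever $j_0<\|z\|_0\le h$.

*A fixed vector.* Fix such a vector $z$. A coordinate of $Xz$ is a sum of more than $j_0$ fixed nonzero terms, each present independently with probability $p$. Condition on the presence or absence of all but $j_0$ of them.

If the conditioned terms have a nonzero sum, the coordinate is nonzero when none of the remaining terms is present. This has probability at least $0.99$. Otherwise, the coordinate is nonzero when exactly one remaining term is present. This has probability $j_0p(1-p)^{j_0-1}\ge1/110$. So each coordinate is nonzero with probability at least $1/110$, and the coordinates are independent.

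*All vectors.* Let $J\subseteq[r]$ satisfy $j_0<|J|\le h$, and let $T\subseteq[n]$ satisfy $|T|\le h$. If the kernel of $X_{T,:}$ contains a vector with support exactly $J$, choose one, $z_{J,T}$, as a function of $X_{T,:}$ only.

The other rows of $X$ are independent of this choice, and there are at least $0.99n$ of them. By (2.1), the probability that $z_{J,T}$ exists and $\|Xz_{J,T}\|_0<n/250$ is at most $e^{-n/1000}$. There are $e^{O(h\log n)}=e^{O(n/\Lambda^5)}$ pairs $(J,T)$, so w.h.p. this happens for none of them.

Now let $z$ be any vector with support $J$. Among the rows of $X_{:,J}$ indexed by the zero coordinates of $Xz$, choose a basis of their span, and let $T$ be its index set. Then $|T|\le|J|\le h$, and $z$ shows that $z_{J,T}$ exists. The vector $Xz_{J,T}$ vanishes wherever $Xz$ does. Hence
$$\|Xz\|_0\ge\|Xz_{J,T}\|_0\ge n/250 .$$
Thus $\gamma(X,Y)\ge1/250\ge\varepsilon$, and Theorem 5.2 applies. ∎
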